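# The Core in the Multi-Secretary Problem: Optimal Guarantees in Expectation

Claude

*Autonomous unpublished manuscript*

A known number of candidates arrive in uniformly random order, voters with arbitrary nonnegative additive utilities score them, and at most $k$ are hired irrevocably. For every $k$, we determine the best worst-case factor to which the voters' expected utilities can approximate the core. It is the limiting value of an explicit stopping problem. It equals $1/e$ for $k=1$, is never smaller, and tends to $1-1/e$. No rule does better even for the weaker axiom of Extended Justified Representation (EJR) in expectation. The proof rests on a new property of certain Lindahl equilibria: their core guarantee survives averaging over different pools of candidates. The method also gives guarantees in expectation for large cohesive groups, for participatory budgeting, and for elections in which only an upper bound on the number of candidates is known.

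## 1 Introduction

An employer who interviews candidates in random order, and must answer each on the spot, can secure in expectation a $1/e$ fraction of the utility of the best one [Dynkin, 1963]. With $k$ positions, the best achievable fraction is $1-\Theta(1/\sqrt k)$ [Kleinberg, 2005]. When the employer is a board whose members disagree, every part of the board has its own benchmark: the candidates it could have hired, in hindsight, with its proportional share of the positions. The *core* asks that all these benchmarks be respected at once.

Papasotiropoulos and Pishbin [2025] introduced this problem for cardinal ballots. They showed that neither EJR nor three relaxations of it can be guaranteed in every arrival order. For random order they proposed a general scheme: observe a sample, then let an offline rule judge each newcomer. Their EJR guarantee for this scheme holds with probability $e^{-k}$ and assumes that each voter values at most one candidate. This leaves open what replaces the $1/e$ law for an electorate with general ballots, and which offline rule should be used.

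We answer both questions for expected utilities. The obstacle is that the core promises satisfaction only to *some* member of each group, and that member can change from one sample to the next.

**Example 1.** *A board of two members fills two positions, with the following scores.*

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|
| Voter 1 | 6 | 2 | 3 | 0 |
| Voter 2 | 6 | 2 | 0 | 3 |

*The committee $\{c_1,c_3\}$ is in the core: voter 1 has her best pair, and voter 2 gets as much as one position could give her. The same holds for $\{c_1,c_4\}$ with the roles exchanged. Suppose that a fair coin removes $c_4$ or $c_3$ from the pool, and that a rule returns whichever of these two committees remains. Its outcome is always in the core. Yet each voter expects $7.5$, while $\{c_1,c_2\}$ is always available and gives each of them $8$.*

Our work draws on two lines of research.

- *Fair online selection.* Do et al. [2022] obtain a tight logarithmic relaxation of EJR for approval ballots in adversarial order. Banerjee et al. [2023] obtain logarithmic approximations of proportional fairness for divisible goods in adversarial order, using predictions when utilities are general. Approximate proportional fairness does not give a comparable approximation of EJR: a 2-approximation can leave a voter who deserves a seat with a $1/k$ chance of getting her only candidate. Correa et al. [2021] and Cristi et al. [2026] select a single candidate in the presence of several groups or criteria.
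- *The fractional core.* Lindahl equilibria lie in the core [Foley, 1970; Fain et al., 2016], and fractional committees are the usual way to express fairness in expectation [Aziz et al., 2023]. Kroer and Peters [2025] compute an equilibrium with funding caps through a convex program. Goel et al. [2026] and Aktaş and Kroer [2027] study its prices, which split into a voter factor and a candidate factor. We use these equilibria. To our knowledge, their behavior under averaging has not been observed before.

**Contributions.** All results concern nonnegative additive utilities and expected utility. The online results assume uniformly random order and, except for the last, a known number of candidates.

1. We give an offline rule for which the failure in Example 1 never occurs, whatever the distribution of the pool (Theorem 1).
2. Our main result is the optimal online approximation of the core, for every $k$ (Theorems 2 and 3). The factor $\rho(k,k)$, defined in Section 2.2, satisfies
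$$\max\Big\{\frac1e,\ 1-\frac1e-\frac1{2\sqrt k}\Big\}\le\rho(k,k)\le 1-\frac1e .$$
The matching impossibility uses unbounded scores and holds even if groups may claim only one candidate. The core is therefore exactly as approximable as EJR. We also determine the optimal factor when groups claim their share of $q$ seats, for any integer $q$, while $k$ are filled.
3. A second rule gives every cohesive group that agrees on $\ell$ candidates the factor $1-3/(2\sqrt\ell)$ (Theorem 4).
4. For participatory budgeting, the optimal core factor tends to $1-1/e$ as costs become small, and equals $1/e$ for divisible projects. It is at least $1/8$ for indivisible projects that each fit the budget (Theorem 5).
5. If only an upper bound $\bar m$ on the number of candidates is known, the optimal core factor is $(1+o(1))/\ln(\bar m/k)$ as $\bar m/k\to\infty$ (Theorem 6).

The last two settings were posed as open directions by Papasotiropoulos and Pishbin.

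## 2 Preliminaries

An *election* has a set $C$ of $m\ge1$ candidates, a set $V$ of $n$ voters, a number $k\ge1$ of seats, and scores $u_i(c)\ge0$. For $x\in[0,1]^C$ we write $u_i(x)=\sum_c u_i(c)x_c$ and $u(x)=(u_i(x))_{i\in V}$. We identify sets with their indicator vectors and write $z_+=\max\{z,0\}$.

The candidates arrive in a uniformly random order $c_1,\dots,c_m$, and $C_t=\{c_1,\dots,c_t\}$. An *online rule* knows $n$, $k$ and $m$ and may randomize. At step $t$ it sees the scores of $c_t$ and irrevocably hires or rejects that candidate. The set $W$ of hired candidates must always satisfy $|W|\le k$. Rules see scores but not names, which loses nothing because names can be assigned at random. Filling leftover seats with the last arrivals would preserve all our guarantees.

### 2.1 Fairness in Expectation

Groups claim their share of $q$ seats, where the *entitlement* $q$ is a positive integer. Unless stated otherwise, $q=k$.

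**Definition 1.** A *claim* is a pair $(S,y)$ with $\emptyset\ne S\subseteq V$, $y\in[0,1]^C$ and $\sum_c y_c\le q|S|/n$. A rule has *core factor* $r$ if, in every election and for every claim, some $i\in S$ has $\mathbb E[u_i(W)]\ge r\,u_i(y)$.

Thus a group may deviate to any lottery that it can afford on average, chosen with full knowledge of the election.

**Definition 2.** For $T\subseteq C$ and $\alpha:T\to\mathbb R_{\ge0}$, a nonempty group $S$ is *$(\alpha,T)$-cohesive* if $|T|\le q|S|/n$ and $u_i(c)\ge\alpha(c)$ for all $i\in S$ and $c\in T$. A rule has *EJR factor* $r$ if, in every election, each such group has a member with $\mathbb E[u_i(W)]\ge r\,\alpha(T)$, where $\alpha(T)=\sum_{c\in T}\alpha(c)$. It has *strong-JR factor* $r$ if this holds whenever $|T|=1$.

Core factor $r$ implies EJR factor $r$, which implies strong-JR factor $r$. Definition 2 combines, in expectation, two relaxations of Papasotiropoulos and Pishbin: $\beta$-EJR with $\beta=1/r$, and EJR for $\delta$-cohesive groups with $\delta=k/q$.

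### 2.2 A Stopping Problem Without Voters

Let $I_1,\dots,I_m\in\{0,1\}$ be independent *signals* with $\Pr[I_t=1]=\pi_t:=\min\{1,q/t\}$. Before each signal, a *gate* decides whether to be open ($G_t=1$) or closed ($G_t=0$), using the earlier signals and private randomness. It must always satisfy $\sum_t G_tI_t\le k$. Its *value* is $\frac1m\sum_t a_t$, where $a_t=\Pr[G_t=1]$.

Let $\rho_m(q,k)$ be the largest value of a gate. Backward induction gives an optimal gate and $\rho_m(q,k)=F_1(k)$, where $F_{m+1}(j)=F_t(0)=0$ and
$$F_t(j)=\max\Big\{F_{t+1}(j),\ \tfrac1m+\pi_tF_{t+1}(j-1)+(1-\pi_t)F_{t+1}(j)\Big\}.$$

We will use the elementary bound
$$\mathbb E(X-\mathbb EX)_+=\mathbb E(\mathbb EX-X)_+\le\tfrac12\sqrt{\operatorname{Var}X}.\tag{1}$$

**Lemma 1.** *The value $\rho_m(q,k)$ is nonincreasing in $m$. Its limit $\rho(q,k)$ satisfies $\rho(k,k)\ge\rho(1,1)=1/e$ and*
$$1-e^{-k/q}-\frac{\sqrt k}{2q}\le\rho(q,k)\le1-e^{-k/q}.$$

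*Proof.* Present $m$ ranked items in random order, and let $I_t$ indicate that item $t$ is among the $q$ best so far. Relative ranks are independent and uniform, so these signals have the required law. Select item $t$ when $G_tI_t=1$. The event that item $t$ is best overall has probability $1/m$, implies $I_t=1$, and is independent of $G_t$. So the value of a gate is its probability of selecting the best item. The classical secretary bound [Dynkin, 1963] now gives $\rho(1,1)\le1/e$.

A gate for $m+1$ items can be run on $m$ items by inserting a worst item at a uniformly random position. The signal of that item is 1 exactly when its position is at most $q$, and the other signals do not change. Hence $\rho_m\ge\rho_{m+1}$.

For $q=k$, keep the gate closed through step $\tau=\lceil m/e\rceil$. At each later step, draw one of the $k$ seats uniformly and open if it is vacant. A signal $I_t=1$ then fills that seat. For $t>\tau$,
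$$a_t=\prod_{j=\tau+1}^{t-1}\Big(1-\frac{\pi_j}k\Big)\ge\frac{\tau}{t-1}.$$
The value is at least $\frac\tau m\ln\frac m\tau$, which tends to $1/e$.

Now let $\sigma=e^{-k/q}$ and $m\ge q/\sigma$. Every gate satisfies $\sum_t a_t\pi_t\le k$, so
$$\frac1m\sum_t a_t\le\frac{\sigma k}q+\sum_t\Big(\frac1m-\frac{\sigma\pi_t}q\Big)_+=\frac{\sigma k}q+\sum_{t>\sigma m}\Big(\frac1m-\frac\sigma t\Big).$$
The right side tends to $1-\sigma$.

For the lower bound, let $g_t$ be the length of $(t-1,t]\cap(\sigma m,m]$. Toss an independent coin with success probability $g_t$, and open if it succeeds and a seat remains. The number $X$ of steps with a successful coin and $I_t=1$ satisfies $\operatorname{Var}X\le\mathbb EX\le q\ln(1/\sigma)=k$. By (1),
$$\frac qm\sum_t(g_t-a_t)\le\sum_t\pi_t(g_t-a_t)=\mathbb E(X-k)_+\le\frac{\sqrt k}2.$$
Since $\sum_t g_t=(1-\sigma)m$, the bound follows. ∎

For $q=1$, this is the multiple-choice problem of Gilbert and Mosteller [1966].

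## 3 Proportional Selection from a Random Pool

This section is offline. To cover participatory budgeting as well, we give each candidate a cost $s_c>0$ and each voter a budget $b>0$. For committees, $s_c=1$ and $b=q/n$.

Let $V_c=\{i:u_i(c)>0\}$. For $\lambda\in\mathbb R^V_{\ge0}$ define
$$h_c(\lambda)=\frac{s_c}{\sum_{i\in V_c}u_i(c)/\lambda_i},$$
with $h_c(\lambda)=0$ if $V_c$ is empty or if $\lambda_i=0$ for some $i\in V_c$. One can read $\lambda_i$ as voter $i$'s utility for a unit of money. Then $h_c(\lambda)$ is the fraction of their willingness to pay that the supporters of $c$ need to cover its cost.

For $V_c\neq\emptyset$, the Cauchy–Schwarz inequality gives
$$h_c(\lambda)=s_c\min\Big\{\sum_{i\in V_c}\frac{z_i^2\lambda_i}{u_i(c)}:\ z\ge0,\ \sum_{i\in V_c}z_i=1\Big\}.\tag{2}$$
This is a minimum of linear functions of $\lambda$ over a compact set. So $h_c$ is continuous, positively homogeneous and superadditive.

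**Definition 3.** A vector $v\in\mathbb R^V$ is *certified on $A\subseteq C$* for budget $b$ if some $\lambda\in\mathbb R^V_{\ge0}$ satisfies
$$v_i\ge b\lambda_i+\sum_{c\in A}u_i(c)\big(1-h_c(\lambda)\big)_+\qquad\text{for all }i\in V.\tag{3}$$

Each voter thus receives the worth of her budget, plus her surplus from every candidate that is worth its cost. The next lemma restates the equilibrium of Kroer and Peters [2025] in this form. We give a direct proof, which minimizes essentially the dual of their program.

**Lemma 2.** *For every $A\subseteq C$ and $b>0$ there is $x\in[0,1]^A$ with $\sum_c s_cx_c\le nb$ such that $u(x)$ is certified on $A$ for budget $b$.*

*Proof.* Discard the candidates without supporters. Fix $\varepsilon>0$ and minimize
$$\Phi=b\sum_i\ln\lambda_i+\sum_{c\in A}s_c\big(-\ln h_c(\lambda)\big)_+$$
over $\lambda\in[\varepsilon,\infty)^V$. The second sum is nonnegative, so a minimizer exists. In the variables $\ln\lambda_i$, each function $-\ln h_c$ is smooth and convex, with partial derivatives $-u_i(c)h_c/(s_c\lambda_i)$.

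The optimality conditions therefore provide numbers $x_c\in[0,1]$, equal to 1 if $h_c<1$ and to 0 if $h_c>1$, such that
$$\sum_{c\in A}x_c\frac{u_i(c)h_c}{\lambda_i}\le b\qquad\text{for all }i,$$
with equality unless $\lambda_i=\varepsilon$. Summing over $i$ gives $\sum_c s_cx_c\le nb$. Moreover, $x_c(1-h_c)=(1-h_c)_+$, so
$$u_i(x)=\sum_{c\in A}x_cu_i(c)h_c+\sum_{c\in A}u_i(c)(1-h_c)_+\ge b(\lambda_i-\varepsilon)+\sum_{c\in A}u_i(c)(1-h_c)_+ .$$
In particular, $\lambda_i\le\varepsilon+u_i(A)/b$. Let $\varepsilon\to0$ along a sequence on which $(x,\lambda)$ converges. Continuity of $h_c$ gives (3). ∎

The advantage of (3) over membership in the core is that certificates for different pools can be added.

**Theorem 1.** *For each $A\subseteq C$, let $\mu_A\ge0$ and let $v^A$ be certified on $A$ for budget $b$. Put $U=\sum_A\mu_Av^A$ and $\theta_c=\sum_{A\ni c}\mu_A$. For every nonempty $S\subseteq V$ and every $y\in[0,1]^C$ with $\sum_c s_cy_c\le b|S|$, some $i\in S$ has*
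$$U_i\ge\sum_{c\in C}\theta_c\,y_c\,u_i(c).$$

*Proof.* Let $\lambda^A$ certify $v^A$, and put $\lambda=\sum_A\mu_A\lambda^A$. By superadditivity, homogeneity and nonnegativity, $\sum_{A\ni c}\mu_Ah_c(\lambda^A)\le h_c(\lambda)$. Since $z_+\ge y_cz$ for every real $z$,
$$\sum_{A\ni c}\mu_A\big(1-h_c(\lambda^A)\big)_+\ge y_c\big(\theta_c-h_c(\lambda)\big).$$
Adding the inequalities (3) with weights $\mu_A$ now gives
$$\Delta_i:=U_i-\sum_c\theta_cy_cu_i(c)\ \ge\ b\lambda_i-\sum_c y_cu_i(c)h_c(\lambda).$$

If $\lambda_i=0$ for some $i\in S$, then $h_c(\lambda)=0$ whenever $u_i(c)>0$, and so $\Delta_i\ge0$. Otherwise we sum over the group, as in Foley's [1970] argument:
$$\sum_{i\in S}\frac{\Delta_i}{\lambda_i}\ge b|S|-\sum_c y_c\,h_c(\lambda)\sum_{i\in S}\frac{u_i(c)}{\lambda_i}\ge b|S|-\sum_c s_cy_c\ge0.$$
Again some $\Delta_i$ is nonnegative. ∎

When $\mu$ is the distribution of a random pool, no group can make all its members better off by committing to an affordable plan and keeping the part of it that turns out to be available. Availability may be arbitrarily correlated, and the rule need not know $\mu$.

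**Computation.** For rational data and $\varepsilon\in(0,1)$, one can find $x'\in[0,1]^A$ of cost at most $nb$ such that $u(x')/(1-\varepsilon)$ is certified, in time polynomial in the input size and $\log(1/\varepsilon)$.

To see this, drop the voters with $u_i(A)=0$ and give them $\lambda_i=0$. The smallest slack in (3), with $v=u(x)$, is a concave function of $(x,\lambda)$. Formula (2) supplies its supergradients and a Lipschitz constant of polynomial bit length. By Lemma 2, its maximum over feasible $x$ and $0\le\lambda_i\le u_i(A)/b$ is nonnegative. Let $d=\min\{1,nb/\sum_{c\in A}s_c\}$. The ellipsoid method finds a feasible point with slack at least $-\varepsilon d\min_iu_i(A)$. Then $x'=(1-\varepsilon)x+\varepsilon d\mathbf 1_A$ has the required property.

## 4 Proportional Selection in Random Order

### 4.1 The Online Lindahl Rule

For each pool $A$, fix a vector $x(A)$ as in Lemma 2. For committees, raise its entries until they sum to exactly $\min\{q,|A|\}$, which preserves (3). The choice must not depend on the order in which $A$ arrived. To ensure this, we sort the candidates by scores and costs, apply a fixed procedure, and average the entries of identical candidates.

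Our rule separates two decisions. The ballots decide who is nominated. A gate, which never sees a ballot, decides which nominees are hired.

> **Algorithm 1: Online Lindahl Rule**
>
> Fix an optimal gate for $(q,k,m)$. For $t=1,\dots,m$:
> 1. Obtain $G_t$ from the gate, using $I_1,\dots,I_{t-1}$ as its signals.
> 2. With probability $x_{c_t}(C_t)$, *nominate* $c_t$ and set $I_t=1$. Otherwise set $I_t=0$.
> 3. Hire $c_t$ if $G_t=I_t=1$.

Solving the offline problem afresh at every step, and analyzing the process backwards in time, is the technique of Kesselheim et al. [2013]. Let $\mathcal H_t$ be the $\sigma$-field generated by $c_j$ and $I_j$ for $j>t$. It determines $C_t$, and conditionally on it $c_t$ is uniform in $C_t$. Hence, for every $f:C\to\mathbb R$,
$$\mathbb E\big[I_tf(c_t)\mid\mathcal H_t\big]=\frac1t\sum_{c\in C_t}x_c(C_t)f(c).\tag{4}$$
Note that $\mathcal H_{t-1}\supseteq\mathcal H_t$, and that $\mathcal H_{t-1}$ determines $C_t$, $c_t$ and $I_t$.

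**Lemma 3.** *Suppose that there are constants $a_t\ge0$ such that a rule satisfies $\Pr[c_t\in W\mid C_t,c_t]\ge a_t\,x_{c_t}(C_t)$ at every step of every election with $m$ candidates. Then it has core factor $\frac1m\sum_t a_t$ on these elections.*

*Proof.* We have $\mathbb E[u_i(W)]\ge\sum_t\frac{a_t}t\,\mathbb E[u_i(x(C_t))]$. Apply Theorem 1 with $v^A=u(x(A))$, with $\mu_\emptyset=0$, and with $\mu_A=\frac{a_t}t\Pr[C_t=A]$ for $|A|=t$. Since $\Pr[c\in C_t]=t/m$, every candidate has $\theta_c=\frac1m\sum_t a_t$. ∎

**Theorem 2.** *For all integers $q,k,m\ge1$, the Online Lindahl Rule hires at most $k$ candidates and has core factor $\rho_m(q,k)\ge\rho(q,k)$ for entitlement $q$. For rational scores, the factor $(1-\varepsilon)\rho_m(q,k)$ is attained in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* The gate ensures feasibility. By (4) with $f\equiv1$, we have $\Pr[I_t=1\mid\mathcal H_t]=\pi_t$, a constant. Induction on $t$ shows that, conditionally on $\mathcal H_t$, the variables $I_1,\dots,I_t$ are independent with means $\pi_1,\dots,\pi_t$. For the inductive step, condition first on $\mathcal H_{t-1}$, which fixes $I_t$.

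The gate therefore receives signals with the law of Section 2.2, and $a_t=\Pr[G_t=1]$ satisfies $\frac1m\sum_t a_t=\rho_m(q,k)$. Also, $G_t$ is independent of $\mathcal H_{t-1}$, so
$$\Pr[c_t\in W\mid C_t,c_t]=a_t\,x_{c_t}(C_t).$$
Lemmas 3 and 1 give the factor. For the running time, use the approximate vectors of Section 3 and compute the gate from the recursion for $F_t(j)$. ∎

### 4.2 A Matching Impossibility

The gate ignores almost everything that the rule observes. Nevertheless, no other use of the ballots improves the worst-case factor.

**Theorem 3.** *Let $q,k,m\ge1$ be integers. Suppose that an online rule has strong-JR factor $r$, for entitlement $q$, on all elections with $q$ voters, $m$ candidates and unrestricted scores. Then*
$$r\le\frac{m+q-1}{m}\,\rho_{m+q-1}(q,k).$$
*Consequently, the best factor attainable for all $n$ and $m$ is exactly $\rho(q,k)$, for each of the core, EJR and strong JR.*

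*Proof.* With $q$ voters, each voter is entitled to one seat. So $\mathbb E[u_i(W)]\ge r\max_c u_i(c)$ for every $i$.

*Step 1: removing the numerical scores.* We use the Ramsey argument of Moran et al. [1985]; see also Correa et al. [2022]. Fix an integer $L\ge2$. Each candidate will have an *owner* $i\in V$ and a *level* $z\in\mathbb N$, with all levels distinct. The owner gives it the score $L^z$, and everybody else gives it 0.

The *table* of a set of $t\le m$ levels lists the distribution of the rule's first $t$ decisions, for every sequence of $t$ owners and every relative order of these levels. Color the set by its table, with probabilities rounded down to multiples of $1/L$. There are finitely many colors. Applying the infinite Ramsey theorem for $t=1,\dots,m$ yields a set $Z_L$ of $m$ levels whose subsets of equal size have equal color.

Let $L\to\infty$ along a sequence on which the table of $Z_L$ converges. In the limit, the law of the first $t$ decisions depends only on the first $t$ owners and the relative order of the first $t$ levels. The limit therefore defines an online rule $\mathcal R'$ that only compares levels and hires at most $k$ candidates.

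Call the highest candidate of an owner her *favorite*. Her other hired candidates contribute at most $k/L$ times its score. Hence, for every assignment of owners to the $m$ levels, $\mathcal R'$ hires each favorite with probability at least $r$.

*Step 2: a random election.* Draw $(m_1,\dots,m_q)$ uniformly among the nonnegative integer vectors with sum $m$. Voter 1 owns the $m_1$ lowest levels, voter 2 the next $m_2$, and so on. Comparisons between candidates of different owners then carry no information. At each step, $\mathcal R'$ learns only the owner of the newcomer and its rank among that owner's candidates so far.

Put $M=m+q-1$. Every complete sequence of such observations has the same probability,
$$\binom{M}{q-1}^{-1}\frac1{m!}.$$
After any $t-1$ observations there are exactly $t+q-1$ possible next ones, because an owner with $j$ candidates offers $j+1$ ranks. These possibilities are therefore equally likely.

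Exactly $q$ of them are *records*, meaning that the newcomer is its owner's best so far. So, whatever the past, step $t$ is a record with probability $q/(t+q-1)=\pi_{t+q-1}$. A record at step $t$ ends up as a favorite with conditional probability
$$\prod_{j=t+1}^m\Big(1-\frac1{j+q-1}\Big)=\frac{t+q-1}M.$$
The same product with $t=0$ shows that a given voter owns no candidate with probability $(q-1)/M$. The expected number of favorites is thus $qm/M$.

*Step 3: turning the rule into a gate.* We define a gate with horizon $M$ that simulates $\mathcal R'$. It is closed for the first $q-1$ steps. At step $t+q-1$, it draws an owner uniformly and samples the decision that $\mathcal R'$ would take if its $t$-th observation were a record of that owner. It opens if the decision is to hire. If the signal is 1, the simulation continues with this record and this decision. Otherwise it continues with a uniformly random non-record and a fresh decision.

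By Step 2, the simulation has the correct law, and it admits at most $k$ signals. Let $a_j$ be the opening probabilities of this gate. The expected number of favorites hired by $\mathcal R'$ is
$$\sum_{t=1}^m a_{t+q-1}\cdot\frac q{t+q-1}\cdot\frac{t+q-1}M.$$
By Step 1 this is at least $rqm/M$, so
$$\sum_{t=1}^m a_{t+q-1}\ge rm.\tag{5}$$
The left side is at most $M\rho_M(q,k)$, which proves the inequality. The last assertion follows by letting $m\to\infty$ and using Theorem 2. ∎

## 5 Large Groups, Costs and Unknown Horizons

From now on, committee elections have $q=k$.

### 5.1 Large Cohesive Groups

The barrier $1-1/e$ comes from groups that claim a single candidate. Groups that agree on many candidates can be served almost fully. For $k\le m$, the *Paced Lindahl Rule* lets the budget grow with time, as Kesselheim et al. [2014] do for packing programs. At step $t$ it takes $x(C_t)$ from Lemma 2 with $b=kt/(mn)$, raised to have sum $kt/m$. It nominates as before and hires the first $k$ nominees.

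**Theorem 4.** *Let $k\le m$. Under the Paced Lindahl Rule, every $(\alpha,T)$-cohesive group $S$ with $|T|=\ell\ge1$ satisfies*
$$\frac1{|S|}\sum_{i\in S}\mathbb E[u_i(W)]\ge\Big(1-\frac3{2\sqrt\ell}\Big)\alpha(T).$$
*The rule also has core factor $\frac12-\frac1{2\sqrt k}$.*

*Proof.* As in Theorem 2, the nominations are independent, now each with probability $k/m$. With $a_t$ the probability of fewer than $k$ nominations before step $t$,
$$\mathbb E[u(W)]=\sum_t\frac{a_t}t\,\mathbb E[u(x(C_t))].$$
The expected number of hires is $\frac km\sum_t a_t$. Applying (1) to the number of nominations gives $\frac1m\sum_t a_t\ge1-\frac1{2\sqrt k}$.

Fix $t$, and put $p=t/m$ and $N=|T\cap C_t|$. Let $y_c=\min\{1,p\ell/N\}$ for $c\in T\cap C_t$, and $y_c=0$ elsewhere. Then $\sum_c y_c\le p\ell\le b|S|$. Let $\lambda$ certify $u(x(C_t))$, and let $\bar\lambda$ be its average over $S$. Taking $z$ uniform on $S$ in (2) gives $\alpha(c)h_c(\lambda)\le\bar\lambda/|S|$ for $c\in T$; this is trivial if $\alpha(c)=0$. By (3),
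$$\frac1{|S|}\sum_{i\in S}u_i(x(C_t))\ge b\bar\lambda+\sum_{c\in T}y_c\alpha(c)\big(1-h_c(\lambda)\big)\ge\sum_{c\in T}y_c\alpha(c).$$

The variable $N$ is hypergeometric, with mean $p\ell$ and variance at most $p\ell$. By symmetry and (1), each $c\in T$ has
$$\mathbb E[y_c]=\frac{\mathbb E\min\{N,p\ell\}}\ell\ge p\Big(1-\frac1{2\sqrt{p\ell}}\Big).$$
The group's average expected utility is therefore at least $\alpha(T)$ times
$$\frac1m\sum_t a_t\Big(1-\frac12\sqrt{\frac m{t\ell}}\Big)\ge1-\frac1{2\sqrt k}-\frac1{\sqrt\ell}\ge1-\frac3{2\sqrt\ell}.$$

For the core, note that $u(x(C_t))/p$ is certified for budget $k/n$. Theorem 1 then gives the factor $\frac1m\sum_t a_t\frac tm\ge\frac12-\frac1{2\sqrt k}$. ∎

A loss of order $1/\sqrt\ell$ is unavoidable already for one voter and $\ell=k$ [Kleinberg, 2005].

### 5.2 Online Participatory Budgeting

Each project now reveals a cost $s_c>0$ on arrival, and total spending may never exceed 1. A claim $(S,y)$ must satisfy $\sum_c s_cy_c\le|S|/n$. We take $x(A)$ from Lemma 2 with $b=1/n$. Lemma 3 holds with the same proof. For divisible projects, where utility is proportional to the fraction funded, the probability of hiring is replaced by the expected fraction funded.

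**Theorem 5.** *The following hold in random order with $m$ known.*

*(a) If all costs are at most $\kappa\le1$, some rule has core factor $1-1/e-3\sqrt\kappa$. No factor above $1-1/e$ is attainable for all $m$.*

*(b) If all costs are at most 1, some rule has core factor $1/8$.*

*(c) For divisible projects with arbitrary costs, some rule has core factor $1/e$. No larger factor is attainable for all $m$.*

*Proof.* (a) Let $g_t$ be the length of $(t-1,t]\cap(m/e,m]$. Nominate $c_t$ with probability $g_tx_{c_t}(C_t)$, and fund every nominee that fits.

Put $Y_j=I_js_{c_j}$. As in (4), $\mathbb E[Y_j\mid\mathcal H_j]\le g_j/j$. With $p=(t-1)/m$, we have $\sum_{j<t}g_j/j\le(1+\ln p)_+\le p$. Conditionally on $\mathcal H_{t-1}$, the variables $Y_j-\mathbb E[Y_j\mid\mathcal H_j]$ for $j=t-1,\dots,1$ are martingale differences. Their total variance is at most $\kappa\sum_{j<t}g_j/j\le\kappa$.

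A nominee at step $t$ fits unless $\sum_{j<t}Y_j>1-\kappa$. By Chebyshev's inequality, this event has conditional probability at most
$$\varphi(p)=\min\Big\{1,\frac{\kappa}{(1-\kappa-p)_+^2}\Big\}.$$
The function $\varphi$ is nondecreasing, so
$$\frac1m\sum_t\varphi\Big(\frac{t-1}m\Big)\le\int_0^1\varphi(p)\,dp\le\kappa+2\sqrt\kappa\le3\sqrt\kappa.$$
Apply Lemma 3 with $a_t=g_t\big(1-\varphi(\frac{t-1}m)\big)$. The upper bound follows from Theorem 3 and Lemma 1, with all costs equal to $1/k\le\kappa$.

(b) For $m\le2$, fund a uniformly random project. Otherwise let $\tau=\lceil m/2\rceil$. Following a standard device for knapsack problems, a fair coin selects one of two classes: the projects costing more than $1/2$, or the rest. Put $z_c=\min\{1,2s_c\}$ and start with $R=1$. Nominate as in Algorithm 1. After step $\tau$, fund each nominee $c$ of the selected class with probability $R$, and upon funding it replace $R$ by $(R-z_c)_+$.

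At most one expensive project is funded, and cheap projects are funded only while less than $1/2$ has been spent. So the budget is respected.

Given the class, the order and all nominations, the expected value of $R$ before step $t>\tau$ is at least $\prod_{j=\tau+1}^{t-1}(1-I_jz_{c_j})$. By (4), $\mathbb E[I_jz_{c_j}\mid\mathcal H_j]\le2/j$. Conditioning successively on $\mathcal H_{\tau+1},\dots,\mathcal H_{t-1}$ shows that Lemma 3 applies with $a_t=0$ for $t\le\tau$ and
$$a_t=\frac12\prod_{j=\tau+1}^{t-1}\Big(1-\frac2j\Big)=\frac{\tau(\tau-1)}{2(t-1)(t-2)}\qquad(t>\tau).$$
The resulting factor is $\frac{\tau(m-\tau)}{2m(m-1)}\ge\frac18$.

(c) The case $m=1$ is trivial. Otherwise, after a cutoff $\tau\ge1$, fund the fraction $R\,x_{c_t}(C_t)$ of $c_t$, where $R$ is the unspent budget. This multiplies $R$ by $1-s_{c_t}x_{c_t}(C_t)$. The multiplier is nonnegative and has mean at least $1-1/t$ given $\mathcal H_t$. As in (b), Lemma 3 applies with $a_t=\tau/(t-1)$ for $t>\tau$. The factor is the success probability of the classical secretary rule with cutoff $\tau$, which is at least $1/e$ for the best $\tau$.

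For the upper bound, take one voter and all costs equal to 1. A fractional rule gives a one-seat rule with the same expected utility: hire when cumulative spending first exceeds a uniform random number in $[0,1]$. Theorem 3 with $q=k=1$ completes the proof. ∎

### 5.3 An Unknown Number of Candidates

In Algorithm 1, only the gate uses $m$. Replacing it extends to electorates the logarithmic bound known for a single decision maker [Abdel-Hamid et al., 1982].

**Theorem 6.** *Suppose that a rule for committee elections in random order knows only that $1\le m\le\bar m$, where $\bar m\ge k$. With unrestricted scores, the best core factor $r^*$ satisfies*
$$\frac1{2+\ln(\bar m/k)}\le r^*\le\frac1{\ln(1+\bar m/k)}.$$

*Proof.* Let $a$ be the left side. We build a gate that opens with probability exactly $a$ at every step. If it has done so before step $t$, the expected number of hires so far is at most $a\sum_{j\le\bar m}\pi_j\le ak(1+\ln(\bar m/k))$. By Markov's inequality, a seat remains with probability
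$$f_t\ge1-a\big(1+\ln(\bar m/k)\big)=a.$$
When a seat remains, open with probability $a/f_t$. This gate does not depend on $m$, and the proof of Theorem 2 gives core factor $a$.

For the upper bound, let a rule have factor $r$, and carry out Step 1 of Theorem 3 with $\bar m$ levels. The resulting rule $\mathcal R'$ serves every $m\le\bar m$. The transition probabilities in Step 2 do not depend on $m$. So (5) holds for every $m\le\bar m$, with one sequence $(a_j)$. Feasibility gives $\sum_{t\le\bar m}a_{t+k-1}\frac k{t+k-1}\le k$. Summation by parts yields
$$1\ge\sum_{t=1}^{\bar m}\frac{a_{t+k-1}}{t+k-1}\ge r\sum_{t=1}^{\bar m}\frac1{t+k-1}\ge r\ln\Big(1+\frac{\bar m}k\Big).\qquad∎$$

## 6 Concluding Discussion

The hardest electorate for fairness in expectation is a very simple one: $k$ voters with nothing in common, each waiting for her own best candidate. Overlapping interests, and claims to many candidates, do not lower the optimal factor. The reason is Theorem 1, which lets an offline guarantee pass through random sampling with no loss beyond the candidates that are absent.

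Our guarantees do not say that the realized committee is proportional. They are therefore incomparable with the probability bound of Papasotiropoulos and Pishbin.

Three questions remain open. Theorem 3 uses scores of unbounded range, and the optimal factor for approval ballots or a fixed scale may be larger. We do not know whether one rule can have core factor $1-1/e-o(1)$ together with the guarantee of Theorem 4 for large groups. Finally, we do not claim that $1/8$ is optimal in Theorem 5(b). The one-voter case of that question already involves the knapsack secretary problem [Babaioff et al., 2007].

## References

- A. R. Abdel-Hamid, J. A. Bather and G. B. Trustrum. The secretary problem with an unknown number of candidates. *Journal of Applied Probability*, 1982.
- F. S. Aktaş and C. Kroer. Lindahl equilibrium with caps: Theory and algorithms. arXiv:2612.42971, 2027.
- H. Aziz, X. Lu, M. Suzuki, J. Vollen and T. Walsh. Best-of-both-worlds fairness in committee voting. *WINE*, 2023.
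- M. Babaioff, N. Immorlica, D. Kempe and R. Kleinberg. A knapsack secretary problem with applications. *APPROX*, 2007.
- S. Banerjee, V. Gkatzelis, S. Hossain, B. Jin, E. Micha and N. Shah. Proportionally fair online allocation of public goods with predictions. *IJCAI*, 2023.
- J. Correa, A. Cristi, P. Dütting and A. Norouzi-Fard. Fairness and bias in online selection. *ICML*, 2021.
- J. Correa, P. Dütting, F. Fischer and K. Schewior. Prophet inequalities for independent and identically distributed random variables from an unknown distribution. *Mathematics of Operations Research*, 2022.
- A. Cristi, Y. Kong and J. Zhang. The Pareto secretary problem. arXiv:2610.42101, 2026.
- V. Do, M. Hervouin, J. Lang and P. Skowron. Online approval committee elections. *IJCAI*, 2022.
- E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady*, 1963.
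- B. Fain, A. Goel and K. Munagala. The core of the participatory budgeting problem. *WINE*, 2016.
- D. K. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica*, 1970.
- J. P. Gilbert and F. Mosteller. Recognizing the maximum of a sequence. *Journal of the American Statistical Association*, 1966.
- A. Goel, Z. Jiang and C. Zhou. Nash core in multiwinner election. arXiv:2609.00486, 2026.
- T. Kesselheim, K. Radke, A. Tönnis and B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. *ESA*, 2013.
- T. Kesselheim, K. Radke, A. Tönnis and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *STOC*, 2014.
- R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. *SODA*, 2005.
- C. Kroer and D. Peters. Computing Lindahl equilibrium for public goods with and without funding caps. *EC*, 2025.
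- S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 1985.
- G. Papasotiropoulos and Z. Pishbin. Fairness in the multi-secretary problem. arXiv:2511.23097, 2025.
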